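# Condensation of the global sphere relaxation in dynamic angular synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic angular synchronization, $n$ angles drift smoothly over $T$ time points and must be recovered from noisy pairwise offsets. Araya, Cucuringu and Tyagi proposed maximizing a smoothness-penalized fit over a single sphere and rounding the solution entrywise. We ask whether this solution spreads its mass evenly over time, and we find a sharp transition in the penalty $\lambda$. For fixed $n$ and Gaussian noise of level $\sigma$, the critical value is
$$\lambda_c=\Big(\frac38\,\frac{n-2}{n-1}\,\sigma^2\log\frac T{\sigma^2}\Big)^2 .$$
Below it, a fraction $1-(\lambda/\lambda_c)^{2/3}$ of the mass moves to one short random interval, and the relaxed solution is inconsistent. Rounding still succeeds far below $\lambda_c$, and we find the exact asymptotic variance in both phases. For fixed $\sigma$, rounding fails at $\lambda\asymp\sqrt{\log T}$, where the estimator discards every measurement that does not involve the anchor. We also locate the transition under outlier noise and determine the best error attainable by tuning $\lambda$ under Gaussian noise.

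## 1 Introduction

Angular synchronization is the problem of recovering $n$ phases from noisy measurements of their ratios. Singer's spectral method [16] replaces the $n$ unit-modulus constraints by one sphere constraint and rounds the solution entrywise. In the static Gaussian model this costs little, because the solution is entrywise close to the truth over a wide range of noise levels [19].

### 1.1 One sphere for all time points

Araya, Cucuringu and Tyagi [1] introduced a dynamic version of the problem, in which the phases have quadratic variation at most $S_T$ over $T$ time points. Their first algorithm, GTRS, anchors one node, penalizes quadratic variation with weight $\lambda$, and optimizes over one sphere in $\mathbb C^{(n-1)T}$. They leave this algorithm unanalyzed and prove guarantees for a different one.

Nothing in the constraint requires each time point to receive its share of the norm. *Does the solution distribute its mass evenly over time, and what happens to the estimator if it does not?*

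The answer is governed by the Lagrange multiplier of the constraint. In the normalization used below, a multiplier $\mu$ gives the solution amplitude $1/\mu$ at typical times, and $\mu=1$ for a constant signal without noise. The multiplier must also dominate the top eigenvalue of a random Schrödinger operator. In a long record, one unusual stretch of noise can push this eigenvalue above $1$. The solution then shrinks everywhere else, and the missing mass collects on that stretch.

**Main contributions.** We fix $n\ge3$, let $T\to\infty$, and treat both noise models of [1].

- We find the sharp threshold for this condensation and the condensed fraction of the mass (Theorem 1). Under Gaussian noise the condensate occupies a single interval. Under outlier noise a condensed phase exists exactly when the probability of observing a correct offset is below $(n-2)/(n-1)$.
- We find the exact asymptotic variance of the rounded estimator (Theorem 2). It can be consistent while the relaxed solution is asymptotically orthogonal to the truth.
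- For fixed Gaussian noise and $\lambda=O(\sqrt{\log T})$, the estimator is asymptotically a function of the anchor's edges alone, and it is inconsistent (Theorem 3).
- With the best $\lambda$, the worst-case mean squared error has order $n^{1/3}\sigma^{4/3}(S_T/T)^{1/3}$ if $T^{-2}\ll S_T\ll T/\log^3T$. It is larger by a factor $n^{1/3}$ if $T/\log^3T\ll S_T\ll T$. Cutting the record into segments removes this loss (Corollary 1).

### 1.2 Related work

**Synchronization and sphere relaxations.** For a matrix-denoising algorithm, [1] proves a non-asymptotic bound of order $n^{5/3}\sigma^{4/3}(S_T/T)^{1/3}$. The unconstrained analogue of GTRS for translations is analyzed in [2]. The closest analyses of a smoothness-penalized sphere relaxation concern modulo-1 denoising [4, 18]. There the quadratic term is deterministic, so the effect studied here does not arise. As in [18], we use the fact that rounding ignores scale. In static models, exact errors of rounded spectral estimators are obtained in [3], and eigenvector localization is a known obstacle on sparse graphs [10].

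**Random Schrödinger operators.** McKean [13] showed that the ground state energy in a white noise potential on an interval of length $T$ is asymptotic to $-(\frac38\log T)^{2/3}$. This is the origin of our constant $3/8$. Dumaz and Labbé [7] describe the corresponding eigenfunctions, and Merkl and Wüthrich [14] study logarithmically scaled Poisson potentials. Proposition 1 adapts the standard localization and large deviation method of this area to a matrix potential that moves with the signal.

The saturation of the multiplier is analogous to Bose–Einstein condensation in random potentials [11, 15]. To our knowledge, this transition and its statistical consequences have not been identified for synchronization.

### 1.3 Paper structure

Section 2 describes the models and the algorithm. Section 3 contains the analysis, and Section 4 concludes. The longer proofs are in the appendices.

## 2 Problem setup and algorithm

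### 2.1 Notation

Put $m=n-1\ge2$. A vector $u\in\mathbb C^{mT}$ has blocks $u(k)\in\mathbb C^m$, and $\nabla u(k)=u(k+1)-u(k)$. For $\Omega\subset[T]$, a subscript $\Omega$ sets all blocks outside $\Omega$ to zero. The norm $\|\cdot\|$ is the Euclidean or operator norm. The map $\mathcal P$ rounds entrywise by $z\mapsto z/|z|$, with $0\mapsto1$.

Let $L$ be the path Laplacian tensored with $I_m$, so that $u^{\mathsf H}Lu=\|\nabla u\|^2$. For a length $q>0$, define the dual norms
$$\|u\|_q^2=u^{\mathsf H}(1+q^2L)u,\qquad \|u\|_{q,*}^2=u^{\mathsf H}(1+q^2L)^{-1}u .$$
The path Laplacian has eigenvalues $\omega_j=4\sin^2(\pi j/2T)$ for $0\le j<T$. Its unit cosine eigenvectors $v_j$ satisfy
$$v_j(k)^2\le\frac2T,\qquad(\nabla v_j(k))^2\le\frac{2\omega_j}T,\qquad\sum_j\frac1{1+q^2\omega_j}\le\frac{2T}q\quad(q\le T).\tag{2.1}$$

All limits are as $T\to\infty$, and "w.h.p." means with probability tending to one. Unless called absolute, constants may depend on $n$ and other fixed parameters.

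### 2.2 Problem setup

The signal consists of vectors $g^*(1),\dots,g^*(T)\in\mathbb C^n$ with unit-modulus entries. It may depend on $T$ and satisfies the assumptions of [1].

**Assumption 1 (Anchoring and smoothness).** We have $g^*(k)=(1,g(k))$ for all $k$, and $\|\nabla g\|^2\le S_T$.

We observe Hermitian matrices $A(k)$ with zero diagonal and entries
$$A_{ij}(k)=g_i^*(k)\,\overline{g_j^*(k)}\,\alpha_{ij}(k),\qquad i<j,$$
where the $\alpha_{ij}(k)$ are independent copies of a variable $\alpha$ with mean $1$.

**Additive Gaussian noise (AGN) model.** Here $\alpha=1+\sigma\, C\mathcal N(0,1)$. The level $\sigma$ may depend on $T$, but it is bounded away from zero and $\sigma^2=o(T)$. Put $\nu=\sigma^2$.

**Outliers model.** Fix $p\in(0,1]$ and $\eta\in[0,1)$, and let $d=(1-\eta)p$. The variable $d\alpha$ equals $1$ with probability $d$, is uniform on the unit circle with probability $\eta p$, and is $0$ otherwise. We have divided the data of [1] by $d$, so our penalty $\lambda$ corresponds to $d\lambda$ there. Put $\sigma=1$ and $\nu=\eta p/d^2$.

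In both models, $\alpha-1$ has subgaussian norm at most $C\sigma$, and $\operatorname{Im}\alpha$ has variance $\nu/2$.

### 2.3 Global sphere relaxation

Let $\tilde A(k)$ be $A(k)$ without its first row and column. Let $b(k)$ be the first column of $A(k)$ without its first entry, so that $b$ holds the anchor's edges. Write
$$b=g+w,\qquad\tilde A(k)=(m-1)I-\Pi(k)+X(k),\qquad\Pi(k)=mI-g(k)g(k)^{\mathsf H}.$$
The noise terms $w$ and $X$ are centered. We regard $X$ and $\Pi$ as block-diagonal matrices. Note that $\Pi\succeq0$ and $\Pi g=0$. We write $\Pi_0$ for the value of $\Pi$ or $\Pi(k)$ at $g=\mathbf 1$. Set
$$K=X-\Pi-\lambda L .$$
After a constant is dropped from its objective, GTRS [1, Algorithm 1] computes
$$x\in\operatorname*{arg\,max}_{\|u\|^2=mT}\big\{u^{\mathsf H}Ku+2\operatorname{Re}b^{\mathsf H}u\big\},\qquad\hat g(k)=(1,\mathcal Px(k)).$$
Its error is $\mathrm{MSE}=T^{-1}\|\hat g-g^*\|^2$. Every maximizer has a real multiplier $\hat\mu$ such that [9]
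$$(\hat\mu-K)x=b,\qquad\hat\mu-K\succeq0.\tag{2.2}$$

We now define the value that $\hat\mu$ will take. Let $\phi(t)=\log\mathbb Ee^{t\operatorname{Re}\alpha}$. For $a>0$ and $y\in\mathbb R_+^m$, put
$$U_a(y)=(a+m-1)\|y\|^2-\sum_{i<j}\phi(2y_iy_j).$$
Define
$$\mathcal J[U]=\inf_y\,\sup_{\theta\ge0}\int\Big(\theta\|y'\|^2+U(\sqrt\theta\,y)\Big)dt,\qquad J(a)=\mathcal J[U_a],$$
where $y$ ranges over nonzero compactly supported $H^1$ functions $\mathbb R\to\mathbb R_+^m$. The quantity $\sqrt\lambda J(a)$ will be the large deviation cost of a local eigenvalue $a$. With $\ell=\log(T/\sigma^2)$, set
$$\mu=\inf\{a\ge1:\sqrt\lambda J(a)\ge\ell\},\qquad h=\sqrt{\lambda/\mu},\qquad\lambda_c=\big(\ell/J(1+)\big)^2 .$$

**Lemma 1 (The cost function).**

1. In both models, $J>0$, and $J(a')\ge\sqrt{(a'+m)/(a+m)}\,J(a)$ for $a'\ge a$.
2. In the AGN model, $J(a)=\frac{8m}{3(m-1)\sigma^2}a^{3/2}$. Hence
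$$\lambda_c=\Big(\frac38\,\frac{n-2}{n-1}\,\sigma^2\ell\Big)^2,\qquad\mu=\max\{1,(\lambda_c/\lambda)^{1/3}\}.$$
3. In the Outliers model, $J(a)<\infty$ if and only if $a<a_\infty:=(m-1)(1/d-1)$. Hence $\mu$ is bounded, and $\lambda_c>0$ if and only if $d<(n-2)/(n-1)$.

The proof is in Appendix A. The length $h$ will be the effective bandwidth of the estimator, and we impose the usual conditions for a smoother.

**Assumption 2 (Bandwidth).** We have $h/\sigma^2\to\infty$, $h/T\to0$ and $h^2S_T/T\to0$.

## 3 Analysis

Assumptions 1 and 2 are in force in Sections 3.1–3.3, although Lemma 2 and the cutoff inequalities do not need them. Put
$$\gamma=\mu^2h/\sigma^2\to\infty,\qquad\rho^2=\sigma^2T/h=\mu^2T/\gamma=o(T).$$

### 3.1 The top of the spectrum

For $q\in[1,T]$, fix a partition of $[T]$ into intervals of between $q$ and $4q$ points, called *$q$-blocks*. For a block $B$, let
$$M_B=\frac1q\max_{k\in B}\Big\|\sum_{l\in B,\ l\le k}X(l)\Big\| .$$

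**Lemma 2 (Noise bound).** We have $\mathbb P(M_B>t)\le Ce^{-cqt^2/\sigma^2}$. If $\Omega$ is a union of $q$-blocks with $M_B\le M$, then
$$|u^{\mathsf H}X_\Omega u|\le M\big(\|u\|^2+4q\|u\|\|\nabla u\|\big),\qquad|u^{\mathsf H}X_\Omega v|\le3M\|u\|_q\|v\|_q .$$

*Proof.* The tail bound is the maximal inequality for subgaussian sums, applied entrywise.

Restrict all norms to a block $B$ with last point $k_1$. Summation by parts gives
$$|u^{\mathsf H}X_Bu|\le qM_B\big(\|u(k_1)\|^2+2\|u\|\|\nabla u\|\big).$$
Also $\|u(k_1)\|^2\le\|u(k)\|^2+2\|u\|\|\nabla u\|$ for each $k\in B$. Average over $k$ and sum over blocks using Cauchy–Schwarz. The resulting bound is at most $3M\|u\|_q^2$, which gives the bilinear bound because $X_\Omega$ is Hermitian. ∎

**Cutoffs.** We use the discrete form of the IMS localization formula [5]. If $Q-\lambda L$ is Hermitian and block diagonal, and $\chi:[T]\to\mathbb R$, then expanding edge by edge gives
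$$(\chi u)^{\mathsf H}Q(\chi u)=\operatorname{Re}(\chi^2u)^{\mathsf H}Qu+\lambda\sum_k(\nabla\chi(k))^2\operatorname{Re}u(k)^{\mathsf H}u(k+1).$$
If $|\nabla\chi|\le1/q$, it follows that
$$(\chi u)^{\mathsf H}Q(\chi u)\le|(\chi^2u)^{\mathsf H}Qu|+\lambda q^{-2}\|u\|^2.\tag{3.1}$$

For an integer $q$, let $\chi_j(k)=\cos\frac\pi2(k/q-j)$ on the *$q$-window* $\mathcal I_j=\{k\in[T]:|k-jq|<q\}$, and let $\chi_j=0$ elsewhere. Then $\sum_j\chi_j^2=1$ and $\sum_j(\nabla\chi_j)^2\le5/q^2$. Write $\Lambda(\mathcal I)$ for the maximum of $u^{\mathsf H}Ku$ over unit vectors supported in $\mathcal I$. Summing the formula over $j$ gives
$$u^{\mathsf H}Ku\le\sum_j\Lambda(\mathcal I_j)\|\chi_ju\|^2+5\lambda q^{-2}\|u\|^2.\tag{3.2}$$

**Proposition 1 (Spectral edge).** We have $\max\{1,\Lambda([T])\}=(1+o_P(1))\mu$. Moreover, $K\preceq C\mu-\lambda L/2$ w.h.p.

The proof is in Appendix B.

### 3.2 Condensation

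For use in Appendix E, we allow $b=g+w+f$, where $f$ is deterministic and $\|f\|_{h,*}=o(\sqrt T)$. The model itself has $f=0$. Put
$$\beta=h\sqrt{S_T}+\|f\|_{h,*}=o(\sqrt T).$$
By (2.1), both $\|w\|_{h,*}$ and $\|Xg\|_{h,*}$ are $O_P(\rho)$. Also $\|\lambda Lg\|_{h,*}\le\mu h\sqrt{S_T}$. Hence
$$\|b-g\|_{h,*}+\mu^{-1}\|Kg\|_{h,*}=o_P(\sqrt T),\qquad\|g\|_h\le C\sqrt T.\tag{3.3}$$

**Proposition 2 (The multiplier).** We have $\|x\|_h\le C\sqrt T$ w.h.p., and
$$\hat\mu=(1+o_P(1))\mu,\qquad\frac{g^{\mathsf H}x}{mT}=\frac1\mu+o_P(1).$$

*Proof.* By (2.2) and (3.3), $\hat\mu\ge g^{\mathsf H}Kg/(mT)\ge-o_P(\mu)$. Testing (2.2) against $x$ and using Proposition 1 gives, w.h.p.,
$$\tfrac12\mu h^2\|\nabla x\|^2\le C\mu T+C\sqrt T\|x\|_h .$$
This bounds $\|x\|_h$. Testing against $g$ then gives
$$\hat\mu\,g^{\mathsf H}x=mT+o_P(\mu T).\tag{3.4}$$

Pass to a subsequence on which $\mu$ has a limit in $[1,\infty]$. If the limit exceeds $1$, Proposition 1 gives $\hat\mu\ge(1-o_P(1))\mu$. If it equals $1$, the same bound follows from (3.4), since $|g^{\mathsf H}x|\le mT$ and $\hat\mu\ge-o_P(1)$.

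Suppose that $\hat\mu\ge(1+\varepsilon)\mu$. A convex combination of the two bounds in Proposition 1 gives $\hat\mu-K\succeq c_\varepsilon\mu(1+h^2L)$ w.h.p. Since
$$(\hat\mu-K)(x-g/\hat\mu)=b-g+Kg/\hat\mu,\tag{3.5}$$
we obtain $\|x-g/\hat\mu\|=o_P(\sqrt T)$. This contradicts $\|x\|=\|g\|$, so the event has vanishing probability. The last claim follows from (3.4). ∎

In the condensed phase $\hat\mu-K$ is nearly singular, so $x$ has no global perturbation expansion. We instead expand it away from a small set of times. Let $\Gamma=\operatorname{diag}(g)$ and
$$\xi=\Gamma^{\mathsf H}(\mu w+Xg),\qquad D_0=\mu+\Pi_0+\lambda L,\qquad\zeta=D_0^{-1}\xi .$$
The blocks $\xi(k)$ are i.i.d. and centered, with subgaussian norm at most $C\mu\sigma$. Diagonalizing $D_0$ and using (2.1) gives, for every $k$,
$$\mathbb E\|\zeta(k)\|^2+h^2\,\mathbb E\|\nabla\zeta(k)\|^2\le C\sigma^2/h,\qquad\mathbb E\|\zeta(k)\|^4\le C\sigma^4/h^2.\tag{3.6}$$

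**Proposition 3 (Linearization).** There is a random set $\Omega\subset[T]$ such that
$$|\Omega^c|=o_P(\rho^2),\qquad\|(\hat\mu x-g-\Gamma\zeta)_\Omega\|\le4\beta+o_P(\rho).$$

*Proof.* Call an $h$-block *bad* if $M_B>\mu\gamma^{-1/4}$. By Lemma 2 this has probability at most $Ce^{-c\sqrt\gamma}$. Let $\Omega$ be the set of times at distance at least $\gamma h$ from all bad blocks. Then
$$\mathbb E|\Omega^c|\le CT\gamma e^{-c\sqrt\gamma}=o(\rho^2).$$

Let $X'$ be $X$ with the bad blocks set to zero, and put
$$Q=\hat\mu+\Pi+\lambda L-X',\qquad D=\mu+\Pi+\lambda L .$$
By Lemma 2 and Proposition 2, $\|(Q-D)u\|_{h,*}\le o_P(\mu)\|u\|_h$ uniformly in $u$. In particular, $Q\succeq\frac\mu2(1+h^2L)$ w.h.p.

The vector $z=\hat\mu x-g$ solves $(\hat\mu-K)z=r$, where $r=\hat\mu(w+f)+Xg-\lambda Lg$. We compare both $z$ and $\Gamma\zeta$ with $z'=Q^{-1}r$.

Since $\Pi\Gamma=\Gamma\Pi_0$,
$$Q(z'-\Gamma\zeta)=(D-Q)\Gamma\zeta-\lambda(L\Gamma-\Gamma L)\zeta+(\hat\mu-\mu)w+(\hat\mu f-\lambda Lg).\tag{3.7}$$
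By (3.6) and Assumption 2,
$$\Delta^2:=h^2\sum_k\|\nabla g(k)\|^2\big(\|\zeta(k)\|^2+h^2\|\nabla\zeta(k)\|^2\big)=o_P(\rho^2).$$
Hence $\|\Gamma\zeta\|_h\le C(\|\zeta\|_h+\Delta)=O_P(\rho)$. The identity
$$u^{\mathsf H}(L\Gamma-\Gamma L)\zeta=\sum_{k,i}\nabla g_i(k)\big[\overline{\nabla u_i(k)}\,\zeta_i(k)-\overline{u_i(k)}\,\nabla\zeta_i(k)\big]$$
shows that $\|\lambda(L\Gamma-\Gamma L)\zeta\|_{h,*}\le\mu\Delta$. So the first three terms in (3.7) have dual norm $o_P(\mu\rho)$. The last has dual norm at most $2\mu\beta$ w.h.p. Therefore $\|z'-\Gamma\zeta\|\le4\beta+o_P(\rho)$.

Finally, $Q(z-z')=(X-X')z$ is supported on the bad blocks, and the sphere constraint gives $\|z-z'\|^2=O_P(\mu^2T)$. Apply (3.1) with $\chi=\min\{1,\operatorname{dist}(\cdot,\text{bad blocks})/(\gamma h)\}$. The first term on its right side vanishes, so
$$\|(z-z')_\Omega\|^2\le2\gamma^{-2}\|z-z'\|^2=O_P(\rho^2/\gamma).\qquad∎$$

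**Theorem 1 (Main result: condensation).** Under Assumptions 1 and 2, the following hold.

1. In both models, $\|x-g\|^2/(mT)=2(1-1/\mu)+o_P(1)$.
2. In both models, there is a random set $\Omega$ with $|\Omega^c|=o_P(T)$ and $\|(\mu x-g)_\Omega\|^2=o_P(T)$. Its complement carries a fraction $1-\mu^{-2}+o_P(1)$ of $\|x\|^2$.
3. In the AGN model, suppose that $\limsup\lambda/\lambda_c<1$. For any $R_T\to\infty$, a single random interval of length at most $R_Th$ carries a fraction $1-(\lambda/\lambda_c)^{2/3}+o_P(1)$ of $\|x\|^2$.

Parts 1 and 2 follow directly from Propositions 2 and 3. Part 3 is proved in Appendix C.

**Remark 1.** By Lemma 1, $\mu\to1$ if $\liminf\lambda/\lambda_c\ge1$, and $\liminf\mu>1$ if $\limsup\lambda/\lambda_c<1$. So $\lambda_c$ is the sharp threshold for consistency of the relaxed solution in both models. For fixed Gaussian noise and $\lambda=\lambda_c/8$, three quarters of the mass lies on one interval whose length is of order $\log T$.

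### 3.3 Error of the rounded estimator

**Theorem 2 (Main result: exact variance).** Under Assumptions 1 and 2, in both models,
$$\big|\sqrt{\mathrm{MSE}}-\sqrt V\big|\le C_0\,h\sqrt{S_T/T}+o_P(\sigma/\sqrt h),$$
where $C_0$ is an absolute constant and
$$V=\frac{\nu\,\kappa(\mu)}{8h},\qquad\kappa(\mu)=1+(n-2)\frac{\mu^2+n-1}{\sqrt\mu\,(\mu+n-1)^{3/2}} .$$
In particular, $\mathrm{MSE}\to0$ in probability. With a shift $f$, the same bound holds with $\beta$ in place of $h\sqrt{S_T}$.

*Proof.* Taylor's formula gives $|\mathcal P(1+z)-1-\iota\operatorname{Im}z|\le C\min\{|z|,|z|^2\}$ for $z\in\mathbb C$. Hence, with an absolute constant,
$$|\mathcal P(1+z+u)-1-\iota\operatorname{Im}z|\le C(|z|^2+|u|).$$
We have $\mathcal Px=\mathcal P(\hat\mu x)$ w.h.p. Apply this inequality entrywise on $\Omega$, using Proposition 3. By (3.6) and Cauchy–Schwarz, both $\sum_k\|\zeta(k)\|^4$ and $\|\zeta_{\Omega^c}\|^2$ are $o_P(\rho^2)$. The rounded entries on $\Omega^c$ contribute at most $4m|\Omega^c|$ to the squared error. Thus
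$$\|\Gamma^{\mathsf H}\mathcal Px-\mathbf 1-\iota\operatorname{Im}\zeta\|\le C_0\beta+o_P(\rho).$$

It remains to evaluate $\|\operatorname{Im}\zeta\|=\|D_0^{-1}\operatorname{Im}\xi\|$. The imaginary part of $\Gamma^{\mathsf H}X\Gamma$ is antisymmetric, so $\operatorname{Im}\xi(k)$ has covariance $\frac\nu2(\mu^2+\Pi_0)$. The matrix $\Pi_0$ has eigenvalue $0$ once and eigenvalue $m$ with multiplicity $m-1$. Therefore
$$\mathbb E\|\operatorname{Im}\zeta\|^2=\frac\nu2\sum_j\Big[\frac{\mu^2}{(\mu+\lambda\omega_j)^2}+\frac{(m-1)(\mu^2+m)}{(\mu+m+\lambda\omega_j)^2}\Big].$$
For $a\in\{\mu,\mu+m\}$ we have $1\ll\sqrt{\lambda/a}\ll T$, so
$$\frac1T\sum_j\frac1{(a+\lambda\omega_j)^2}\sim\frac1\pi\int_0^\infty\frac{dt}{(a+\lambda t^2)^2}=\frac1{4a^{3/2}\sqrt\lambda}.$$
The expectation is therefore $(1+o(1))TV$. As a quadratic form in independent centered blocks, $\|\operatorname{Im}\zeta\|^2$ has variance at most $C(\mu\sigma)^4\operatorname{Tr}D_0^{-4}\le C\sigma^4T/h=o(\rho^4)$. ∎

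**Remark 2.** We note three consequences.

1. In the AGN model, the condition $h/\sigma^2\to\infty$ means $\lambda\gg\sigma^4\sqrt\ell$. For $\sigma^4\sqrt\ell\ll\lambda\ll\sigma^4\ell^2$, the estimator $\hat g$ is consistent although $x$ is asymptotically orthogonal to $g$. Some $\lambda$ satisfies Assumption 2 whenever $\sigma^4S_T=o(T)$.
2. At a given $\lambda$, the variance $V$ is proportional to $\sqrt\mu\,\kappa(\mu)$, which increases with $\mu\ge1$. So in the condensed phase, a longer record increases the error per time point.
3. The factor $\kappa$ goes from $\kappa(1)=1+(n-2)/\sqrt n$ to $\kappa(\infty)=n-1$. The latter is the value obtained by smoothing $b$ alone.

### 3.4 Small penalties and optimal tuning

In this section we take the AGN model with fixed $\sigma$ and drop Assumption 2. The next theorem shows that the condition $\lambda\gg\sqrt{\log T}$ is necessary.

**Theorem 3 (Main result: collapse to the anchor's edges).** Let $0\le\lambda=O(\sqrt{\log T})$. There is a deterministic $\bar\mu\asymp\sqrt{\log T}$, independent of the signal, such that for every sequence of signals,
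$$\frac1T\Big\|\mathcal Px-\mathcal P\big((1+\lambda L/\bar\mu)^{-1}b\big)\Big\|^2\to0\quad\text{in probability}.$$
If $\lambda=o(\sqrt{\log T})$, then also $T^{-1}\|\mathcal Px-\mathcal Pb\|^2\to0$ in probability. In either case, $\mathrm{MSE}\ge c>0$ w.h.p.

The proof is in Appendix D. Thus, for any fixed $\lambda$, GTRS eventually reads each phase off a single measurement. The final result, proved in Appendix E, shows that tuning cannot always avoid a loss.

**Corollary 1 (Main result: optimal tuning).** Let $s=S_T/T$ satisfy $T^{-3}\ll s\ll1$, and put
$$r_T=\begin{cases}n^{1/3}\sigma^{4/3}s^{1/3}&\text{if }s\log^3T\to0,\\ n^{2/3}\sigma^{4/3}s^{1/3}&\text{if }s\log^3T\to\infty.\end{cases}$$
There are absolute constants $c,C>0$ such that the following hold for signals satisfying Assumption 1.

1. Some choice of $\lambda$ gives $\mathrm{MSE}\le Cr_T$ w.h.p. for every sequence of signals.
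2. For every deterministic choice of $\lambda\ge0$, some sequence of signals has $\mathrm{MSE}\ge cr_T$ w.h.p.
3. In the second case, running GTRS separately on suitable consecutive segments gives $\mathbb E\,\mathrm{MSE}\le Cn^{1/3}\sigma^{4/3}s^{1/3}$ for all large $T$.

## 4 Concluding remarks

A single sphere constraint makes the estimate at each time depend on the most unusual stretch of the whole record. For fixed Gaussian noise this produces two thresholds. The relaxed solution fails below $\lambda_c\asymp\log^2T$, and its rounding fails at $\lambda\asymp\sqrt{\log T}$.

Our results are asymptotic, with $n$ fixed and $\lambda$ deterministic. It would be interesting to let $n$ grow. For the Outliers model, we have not evaluated $J$ in closed form or shown that the condensate occupies one interval.

## A Proof of Lemma 1

In the AGN model $\phi(t)=t+\sigma^2t^2/4$. With $F=\|y\|$,
$$U_a(y)=a\|y\|^2+y^\top\Pi_0y-\sigma^2\sum_{i<j}y_i^2y_j^2\ge aF^2-\frac{m-1}{2m}\sigma^2F^4,$$
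and $\|y'\|\ge|F'|$. Both are equalities for $y=F\mathbf 1/\sqrt m$. Optimizing over $\theta$ gives
$$J(a)=\frac m{2(m-1)\sigma^2}\inf_F\frac{\big(\int F'^2+aF^2\big)^2}{\int F^4}.$$
Sz.-Nagy's inequality [17] states that $\int F^4\le3^{-1/2}(\int F^2)^{3/2}(\int F'^2)^{1/2}$ for $F\in H^1(\mathbb R)$. So the infimum is at least $\frac{16}3a^{3/2}$, and truncations of $\operatorname{sech}(\sqrt a\,t)$ approach this value. This proves part 2. The value is unchanged if the term $y^\top\Pi_0y$ is multiplied by any nonnegative constant.

In the Outliers model $\phi(t)\le t+Ct^2$, so $J>0$ by comparison with the Gaussian case. In both models $\phi\ge0$ on $\mathbb R_+$, which gives $U_{a'}\ge\frac{a'+m}{a+m}U_a$. Rescaling time shows that $\mathcal J[cU]=\sqrt c\,\mathcal J[U]$. This proves part 1.

For part 3, use $t/d+\log d\le\phi(t)\le t/d$ for $t\ge0$. If $a\ge a_\infty$, then $U_a\ge0$, so $J(a)=\infty$. If $a<a_\infty$, take $y=F\mathbf 1/\sqrt m$ with $\int F'^2\le(a_\infty-a)\int F^2$. The supremum over $\theta$ is then at most $\binom m2|\operatorname{supp}F|\log(1/d)$. ∎

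## B Proof of Proposition 1

**Rescaling.** Pass to a subsequence on which $\mu\to\mu_0\in[1,\infty]$. For fixed $a>0$, the functions
$$y\mapsto\sigma^2\mu^{-2}U_{a\mu}(\sqrt\mu\,y/\sigma)$$
converge locally uniformly to a limit $U_a^0$. Put $J_0(a)=\mathcal J[U_a^0]$. In the AGN model, Appendix A gives $\gamma J_0(a)=\sqrt\lambda J(a\mu)$. In the Outliers model, rescaling gives $J_0(a)=\mu_0^{-3/2}J(a\mu_0)$, while $\gamma=\mu^{3/2}\sqrt\lambda$.

By Lemma 1(1) and the definition of $\mu$, for large $T$ and some $c_a>0$,
$$\gamma J_0(a)\ge(1+c_a)\ell\quad(a>1),\qquad\gamma J_0(a)\le(1-c_a)\ell\quad(1/\mu_0<a<1).\tag{B.1}$$

In both models, $\mathbb Ee^{\operatorname{Re}(z\alpha)}\le e^{\phi(|z|)}$ for $z\in\mathbb C$. Writing $|u|$ for the entrywise modulus, we obtain
$$\log\mathbb E\exp\big(u^{\mathsf H}(X-\Pi-a\mu)u\big)\le-\sum_kU_{a\mu}(|u(k)|),\tag{B.2}$$
with equality if $u=\Gamma|u|$.

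**One window.** Fix $R,\varepsilon>0$ and $a$ with $J_0(a)<\infty$. We claim that, uniformly over intervals $\mathcal I\subset[2,T-1]$ of length at most $Rh$,
$$\mathbb P\big(\Lambda(\mathcal I)\ge(a+\varepsilon)\mu\big)\le e^{-\gamma(J_0(a)-o(1))}.\tag{B.3}$$

Let $\mathcal U$ be the set of unit vectors supported in $\mathcal I$ with $h\|\nabla u\|\le5M$, where $M\ge1$ is a large constant. Take any sequence of such vectors $u$. After a translation, interpolate the values $\sqrt h\,|u(k)|$ linearly at the points $k/h$. The resulting functions $y_T$ have bounded support and satisfy $\int\|y_T'\|^2\le h^2\|\nabla u\|^2$. Along a subsequence they converge uniformly, and weakly in $H^1$, to some $y$ with $\int\|y\|^2=1$.

Apply Chernoff's bound with parameter $\theta\gamma/\mu$. By (B.2) and lower semicontinuity,
$$\liminf-\frac1\gamma\log\mathbb P(u^{\mathsf H}Ku\ge a\mu)\ge\sup_{\theta\ge0}\int\big(\theta\|y'\|^2+U_a^0(\sqrt\theta y)\big)\ge J_0(a).\tag{B.4}$$
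Since the sequence was arbitrary, this bound is uniform over $\mathcal I$ and $u\in\mathcal U$.

Fix a small $\delta>0$. By Lemma 2, outside an event of probability $C_{R,\delta}e^{-cM^2\gamma}$, the following hold:

- every $h$-block meeting $\mathcal I$ has $M_B\le M\mu$;
- every $\delta h$-block meeting $\mathcal I$ has $M_B\le M\mu/\sqrt\delta$.

Choose $M$ with $cM^2>J_0(a)$. By the first property, a unit vector supported in $\mathcal I$ with $u^{\mathsf H}Ku\ge0$ satisfies $h^2\|\nabla u\|^2\le M(1+4h\|\nabla u\|)$. It therefore lies in $\mathcal U$.

By the Poincaré inequality, each $u\in\mathcal U$ is within $\delta/4$ of its average over blocks of length $c\delta h/M$. These averages lie in a unit ball of bounded dimension. So $\mathcal U$ is a union of boundedly many closed sets of diameter at most $\delta$. In each set, choose a representative $u'$ that minimizes $\|\nabla u'\|$.

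For $u$ in the same set as $u'$, we have $\|u-u'\|_{\delta h}\le C_M\delta$ and $\|u+u'\|_{\delta h}\le C_M$. The second property and Lemma 2 give $|u^{\mathsf H}Xu-u'^{\mathsf H}Xu'|\le C_M\mu\sqrt\delta$. The terms involving $\Pi$ differ by at most $2m\delta$, and $\|\nabla u'\|\le\|\nabla u\|$. For small $\delta$, it follows that $u'^{\mathsf H}Ku'\ge u^{\mathsf H}Ku-\varepsilon\mu$. A union bound over the representatives, using (B.4), proves (B.3).

**Upper bound.** Fix $a>1$. If $J_0(a)=\infty$, we are in the Outliers model with $a\mu_0\ge a_\infty$. There $\Lambda([T])\le a_\infty$ always holds, because $\|\tilde A(k)\|\le(m-1)/d$.

Otherwise, use (3.2) with $q=\lceil Rh\rceil$. At most four windows contain $1$ or $T$. All $h$-blocks meeting these have $M_B\le\mu/6$ w.h.p., so these windows have $\Lambda\le\mu/2$. The other windows number at most $e^\ell$. By (B.1) and (B.3), w.h.p.
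$$\Lambda([T])\le(a+\varepsilon+5R^{-2})\mu .$$
Now let $a\downarrow1$, $\varepsilon\downarrow0$ and $R\to\infty$.

**Lower bound.** We may assume that $\mu_0>1$. Fix $a\in(1/\mu_0,1)$. By (B.1), $\gamma\le C\ell$, so $T/h\ge e^\ell/(C\ell)$.

Choose $y$ with $\int\|y\|^2=1$ that attains $J_0(a)$ to within $\varepsilon$. Consider the vectors
$$u_i(k)=h^{-1/2}\,y_i\big((k-k_0)/h\big)\,g_i(k).$$
By Markov's inequality, we can choose $cT/h$ integers $k_0$ for which the supports are disjoint and $g$ has quadratic variation at most $ChS_T/T$ on each support. For these vectors,
$$\|u\|^2\to1,\qquad h^2\|\nabla u\|^2\le t_0+o(1),\qquad\text{where }t_0=\int\|y'\|^2 .$$

The variables $Z=\mu^{-1}u^{\mathsf H}(X-\Pi-a\mu)u$ for different $k_0$ are i.i.d. with negative mean. The function $\gamma^{-1}\log\mathbb Ee^{\theta\gamma Z}$ is a Riemann sum. It converges for every real $\theta$ to a finite differentiable limit, which equals $-\int U_a^0(\sqrt\theta y)$ for $\theta\ge0$.

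Under these conditions, the Gärtner–Ellis theorem [6, Theorem 2.3.6] gives a large deviation principle at speed $\gamma$ whose rate is the Legendre transform of the limit. The rate at $t_0$ is at most $J_0(a)+\varepsilon$. Hence
$$\mathbb P(Z>t_0-\varepsilon)\ge e^{-\gamma(J_0(a)+\varepsilon+o(1))}.$$
For small $\varepsilon$, (B.1) shows that this event occurs for some $k_0$ w.h.p. Then $\Lambda([T])\ge(a-\varepsilon-o(1))\mu$. Let $\varepsilon\downarrow0$ and $a\uparrow1$.

**The last claim.** In the Outliers model, $X$ is bounded. In the AGN model $\gamma\ge c\ell$, so all $h$-blocks have $M_B\le C\mu$ w.h.p. Lemma 2 then gives $X\preceq C'\mu+\lambda L/2$. ∎

## C Proof of Theorem 1(3)

Put $N=e^\ell=T/\sigma^2$. Here $\gamma J_0(a)=a^{3/2}\ell$ and $N/(C\ell)\le T/h\le N$.

Call the $\lceil100h\rceil$-windows *short*, and call a short window *resonant* if $\Lambda>0.98\mu$. As in Appendix B, those containing $1$ or $T$ are not resonant w.h.p. By (B.3) with $a=0.975$, each of the others is resonant with probability at most $N^{-0.96}$. Disjoint windows are independent. Hence, w.h.p.:

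- there are at most $N^{0.05}$ resonant windows;
- no two disjoint resonant windows are within distance $10hN^{1/4}$.

By (3.2),
$$u^{\mathsf H}Ku\le0.99\mu\|u\|^2\quad\text{if $u$ vanishes on all resonant windows.}\tag{C.1}$$

**Step 1: the excess mass is near resonant windows.** Let $q=\frac13h\min\{R_T,N^{0.01}\}$, and let $\mathcal R$ be the $q$-neighborhood of the resonant windows. Then $|\mathcal R|=o(T)$ w.h.p. Put $y=x-g/\hat\mu$ and $\chi=\min\{1,\operatorname{dist}(\cdot,\text{resonant windows})/q\}$. By (C.1), (3.1), (3.3), (3.5) and Proposition 2,
$$c\mu\|\chi y\|^2\le\|\chi^2y\|_h\,o_P(\sqrt T)+\lambda q^{-2}\|y\|^2=o_P(\mu T).$$
So $y$ has squared norm $o_P(T)$ outside $\mathcal R$.

**Step 2: only nearly extremal windows hold it.** Call the $\lceil hN^{1/4}\rceil$-windows *long*. Denote their cutoffs by $\chi_j$ and their top eigenvalues by $\Lambda_j$, so that $\Lambda_j\le\hat\mu$.

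We have $\|\chi_j^2g\|^2\le ChN^{1/4}$, and (2.1) gives $\mathbb E\|\chi_j^2w\|_{h,*}^2\le C\sigma^2N^{1/4}$. Gaussian concentration and a union bound give $\max_j\|\chi_j^2b\|_{h,*}^2\le C\ell TN^{-3/4}$ w.h.p. By (2.2) and (3.1), w.h.p. for all $j$,
$$(\hat\mu-\Lambda_j)\|\chi_jx\|^2\le\|x\|_h\|\chi_j^2b\|_{h,*}+C\mu TN^{-1/2}\le\mu TN^{-1/3}.$$

Call a long window *extremal* if $\Lambda_j\ge\hat\mu-\mu N^{-1/6}$, and let $\mathcal E$ be the union of the extremal windows. Every other long window has $\|\chi_jx\|^2\le TN^{-1/6}$, and at most $CN^{0.05}$ long windows meet $\mathcal R$. So $x$, and hence $y$, has squared norm $o_P(T)$ on $\mathcal R\setminus\mathcal E$.

**Step 3: any two extremal windows intersect.** Discard the boundedly many long windows that meet a short window containing $1$ or $T$. By (C.1) they are not extremal w.h.p., and each remaining window satisfies
$$\mathbb P(\Lambda_j>0.99\mu)\le p_0:=CN^{-0.71}.$$

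Let $\Phi$ be the standard normal distribution function. Ehrhard's inequality [8] implies that $t\mapsto\Phi^{-1}(\mathbb P(F\le t))$ is concave whenever $F$ is a convex function of a Gaussian vector. Let $\psi$ be this map for $F=\Lambda_j$.

For $t\ge0.99\mu$, we have $\psi(t)\ge\Phi^{-1}(1-p_0)\ge1$. Concavity then gives $\psi'(t)\le200\,\psi(t)/\mu$ for $t\ge0.995\mu$. On this range, the density of $\Lambda_j$ is
$$\Phi'(\psi(t))\,\psi'(t)\le Cp_0\ell/\mu .$$

W.h.p., any two extremal windows have eigenvalues above $0.995\mu$ that differ by at most $\mu N^{-1/6}$. By independence, the probability that some disjoint pair has this property is at most
$$CN^{3/2}p_0^2\,\ell\,N^{-1/6}=C\ell N^{0.08-1/6}\to0 .$$

**Conclusion.** W.h.p. the set $\mathcal E$ lies in an interval of length $5hN^{1/4}$. The resonant windows within distance $q$ of $\mathcal E$ therefore intersect pairwise. So $\mathcal R\cap\mathcal E$ lies in an interval of length at most $3q$, which is $o(T)$ and at most $R_Th$. Outside this interval, $x-g/\hat\mu$ has squared norm $o_P(T)$. The interval thus carries a fraction $1-\mu^{-2}+o_P(1)$ of $\|x\|^2$. ∎

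## D Proof of Theorem 3

Let $\bar\mu$ be the expected top eigenvalue of $X-\lambda L$. It is at most $\mathbb E\max_k\|X(k)\|\le C\sqrt{\log T}$. Testing against constant unit vectors on disjoint intervals of $q$ points gives
$$\bar\mu\ge c\sqrt{\log(T/q)/q}-2\lambda/q .$$
Taking $q$ to be a large constant shows that $\bar\mu\asymp\sqrt{\log T}$.

The top eigenvalue is a $C$-Lipschitz function of the Gaussian entries, and $\|\Pi\|=m$. Gaussian concentration gives $\Lambda([T])=\bar\mu+O_P(1)$. By (2.2), $0\le\hat\mu-\Lambda([T])\le\|b\|/\|x\|$. Hence $\hat\mu=\bar\mu+O_P(1)$.

Call a time $k$ *bad* if $\|X(k)\|>\sqrt{\bar\mu}$, which has probability at most $Ce^{-c\bar\mu}$. Let $\Omega$ be the set of times at distance at least $\bar\mu^2$ from all bad times, so that $|\Omega^c|=o_P(T)$. Let $X'$ be $X$ with the bad times set to zero, and put
$$Q=\hat\mu+\Pi+\lambda L-X',\qquad v=(1+\lambda L/\bar\mu)^{-1}b .$$
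Since $\|Q-\bar\mu-\lambda L\|=o_P(\bar\mu)$, we have $\|\bar\mu Q^{-1}b-v\|=o_P(\sqrt T)$. The vector $Q(x-Q^{-1}b)=(X-X')x$ is supported on the bad times. As in Proposition 3, (3.1) gives $\|(x-Q^{-1}b)_\Omega\|^2=O_P(T/\bar\mu^4)$. Therefore
$$\|(\bar\mu x-v)_\Omega\|^2=o_P(T).$$

The matrix $(1+\lambda L/\bar\mu)^{-1}$ is stochastic, with eigenvalues in $[c,1]$. So each entry of $v$ is complex Gaussian, with mean of modulus at most $1$ and variance in $[c^2\sigma^2,\sigma^2]$. The expected fraction of entries of modulus below $\varepsilon$ is thus $O(\varepsilon^2)$. On the other entries, use $|\mathcal Pz-\mathcal Pz'|\le2|z-z'|/|z'|$. Letting $\varepsilon\downarrow0$ proves the first claim.

If $\lambda=o(\bar\mu)$, then $\|v-b\|=o_P(\sqrt T)$, and the same argument proves the second claim.

Finally,
$$\|\mathcal Pv-g\|^2\ge\sum_{k,i}\min\big\{1,\big(-\operatorname{Re}\overline{g_i(k)}v_i(k)\big)_+\big\}.$$
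The right side has mean at least $cT$ and is $C\sqrt T$-Lipschitz in $w$. By Gaussian concentration it is at least $cT/2$ w.h.p. ∎

## E Proof of Corollary 1

We first record a crude bound. Suppose that $\lambda\ge q^2$ and that all $q$-blocks have $M_B\le1/6$. The latter holds with probability at least $1-C(T/q)e^{-cq}$. Then $1-K\succeq\frac12(1+q^2L)$. Comparing the objective at $x$ and at $g$ gives
$$(x-g)^{\mathsf H}(1-K)(x-g)\le2\operatorname{Re}(x-g)^{\mathsf H}(b-g+Kg).$$
Since $\|\mathcal Px-g\|\le2\|x-g\|$ [12], it follows that
$$\|\mathcal Px-g\|\le8\,\|b-g+Kg\|_{q,*}.\tag{E.1}$$

We parametrize the penalty by $h$, using $\mu=\max\{1,\lambda_c^{1/4}h^{-1/2}\}$ and $\lambda=\mu h^2$. Let $\kappa_*=\sqrt n$ in the first case and $\kappa_*=n$ in the second. Put $h_*=(\kappa_*\sigma^2/s)^{1/3}$. Then
$$r_T=h_*^2s=\kappa_*\sigma^2/h_*,\qquad1\ll h_*\ll T .$$

If $h/h_*\to t\in(0,\infty)$, then eventually $\mu=1$ in the first case, while $\mu\to\infty$ in the second. In both cases,
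$$\lim V/r_T\in\Big[\frac1{16t},\frac1{4t}\Big].\tag{E.2}$$
Since $1\le\kappa\le C$, the limit is $\infty$ when $t=0$ and $0$ when $t=\infty$.

**Part 1.** Take $h=h_*$ in Theorem 2.

**Part 2.** We use two signals. The first is $g=\mathbf 1$. The second is
$$g(k)=\exp\big(\iota\sqrt{Tr_T/m}\;v_j(k)\big)\mathbf 1,\qquad j=\lfloor T/(\pi h_*)\rfloor .$$
Here $\omega_j\le h_*^{-2}$ and $\omega_j\sim h_*^{-2}$, so the quadratic variation is at most $Tr_T\omega_j\le S_T$. The phases tend to zero uniformly. Hence $f=g-\mathbf 1$ satisfies
$$\|f\|^2\sim Tr_T,\qquad\|f\|_{q,*}\le\big(h_*/q+o(1)\big)\sqrt{Tr_T}\quad(q\ge h_*).$$
Since $g(k)g(k)^{\mathsf H}=\mathbf 1\mathbf 1^\top$, the data for the second signal have the law of the data for the first, with $b$ shifted by $f$.

It suffices to show that every subsequence has a further subsequence on which one of the two signals has $\mathrm{MSE}\ge cr_T$ w.h.p. If $h$ is bounded, including $\lambda=0$, this follows from Theorem 3. So assume that $h\to\infty$ and $h/h_*\to t\in[0,\infty]$. Let $t_1$ be a large absolute constant.

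If $t\le t_1$, apply Theorem 2 to the constant signal, with $S_T=0$, and use (E.2).

If $t>t_1$ and $h/T\to0$, apply Theorem 2 to the constant signal with shift $f$. For $t_1$ large enough, the data from the second signal give
$$\|\mathcal Px-\mathbf 1\|\le\tfrac13\sqrt{Tr_T}\quad\text{w.h.p.}$$
If instead $h\ge c'T$ for some $c'\in(0,1)$, the same bound follows from (E.1) for the constant signal with shift $f$ and $q=c'T$. Indeed, $\|w+X\mathbf 1\|_{q,*}=O_P(1)$ and $Tr_T\to\infty$. In either case, the second signal has $\|\mathcal Px-g\|\ge\frac12\sqrt{Tr_T}$ w.h.p.

**Part 3.** Let $h=(\sqrt n\,\sigma^2/s)^{1/3}$, which is $o(\log T)$, and let $\lambda=h^2$. Cut $[T]$ into segments of lengths $T_j\in[h^2,4h^2]$. On each segment $\mu=1$, because $h\gg\log T_j$, and $V=\sigma^2\kappa(1)/(8h)$.

Let $S_j$ be the quadratic variation on segment $j$, and let $\mathcal L_j$ be the total squared error there. For a large absolute constant $C_1$, put
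$$Y_j=\frac{(\mathcal L_j-C_1h^2S_j)_+}{T_jV}.$$
By (E.1) on the segment, outside an event of probability $Che^{-ch}$,
$$\mathcal L_j\le128\big(\|w+Xg\|_{h,*}^2+h^2S_j\big).\tag{E.3}$$
Always $\mathcal L_j\le4mT_j$, and $\mathbb E\|w+Xg\|_{h,*}^4\le C(T_j/h)^2$. So $\mathbb EY_j^2$ is bounded uniformly in $j$ and $T$.

Along any sequence of segments with $h^2S_j/T_j\to0$, Theorem 2 gives $Y_j\le3$ w.h.p. If $h^2S_j/T_j$ is bounded away from zero, (E.3) gives $Y_j=0$ w.h.p. By uniform integrability, $\max_j\mathbb EY_j\le3+o(1)$. Summing over segments gives, for large $T$,
$$\mathbb E\,\mathrm{MSE}\le4V+C_1h^2s\le Cn^{1/3}\sigma^{4/3}s^{1/3}.\qquad∎$$
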